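# Linear Time-Invariant Control of a Class of Uncertain MIMO Systems Needs Bandwidth Exponential in the Number of Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast a controller must be when it knows only the signs of the leading principal minors of a constant $m\times m$ input gain $g=SDU$, together with bounds $\|S-I\|\le\sigma$ and $|U_{ij}|\le\zeta$ for $i<j$. For all $0<\sigma<1$ and $\zeta>0$, any finite-dimensional linear time-invariant controller that stabilizes an unstable test plant for all such gains needs a bandwidth, or sampling rate, exponential in $m$. For fixed $\sigma$ and $\zeta\to\infty$, the optimal factor per input is $(1+o(1))(2\ln\zeta/(\pi A_\sigma))^2$, where $A_\sigma$ is defined by the norm of a finite Hankel transform. A decentralized controller attains this factor. We also consider the robust controller of Bidikli, Tatlicioglu, Zergeroglu and Bayrak, whose analysis calls for doubly exponential gains. For constant $g$, globally Lipschitz drift and large $\zeta$, a gain ratio of order $\zeta$ per input is necessary and sufficient for it to keep all solutions bounded.

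## I. Introduction

Feedback design for a square multi-input multi-output (MIMO) plant needs some knowledge of its input gain matrix $g$. A common choice is the list of signs of its leading principal minors. When these minors are nonzero, $g=SDU$, where $S$ is symmetric positive definite, $U$ is unit upper triangular, and the diagonal sign matrix $D$ is fixed by the signs [2], [3]. Costa *et al.* [3] used this factorization for adaptive control. For nonlinear plants

$$x^{(n)}=h(X)+g\tau,\qquad X=(x,\dots,x^{(n-1)}),\quad x,\tau\in\mathbb R^m, \tag{1}$$

with state-dependent $g$, Chen *et al.* [4] obtained ultimately bounded tracking. Bidikli *et al.* [1] then proposed a proportional-integral law with an integrated signum term. They dominate the unknown $U$ by making each channel's gain large relative to the next, an idea that goes back to Fisher and Fuller [5]. Their inequalities require gains doubly exponential in $m$, which raises the question of how much of this growth is needed.

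Limits of this kind are known in other settings. Khargonekar and Tannenbaum [6] solved the scalar gain margin problem by conformal mapping. Tsiamis *et al.* [7] proved exponential sample complexity bounds for underactuated systems. Recently, Liu [8] constructed plants that need extremely large static output feedback gains, and Zhao [9] found exact PI and PID gain regions under a bound on the symmetric part of the input gain. We know of no earlier bound growing with $m$ for dynamic controllers under the assumption on leading minors.

In this work $g$ is constant and belongs to the class

$$\mathcal G=\{SDU:\ \|S-I\|\le\sigma,\ |U_{ij}|\le\zeta\text{ for }i<j\},\qquad 0<\sigma<1,\ \zeta>0, \tag{2}$$

with $D$ known. After a scaling of $\tau$, these are the bounds used in [1]. We prove three results. The lower bounds use one linear plant with an unstable pole, and the continuous-time designs allow any globally Lipschitz drift with a known bound.

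1. Every linear time-invariant (LTI) controller that works for all of $\mathcal G$ has a bandwidth, or sampling rate, exponential in $m$. Its order and structure are arbitrary.
2. For fixed $\sigma$ and $\zeta\to\infty$, the best factor per input is asymptotic to
$$\Lambda=\left(\frac{2\ln\zeta}{\pi A_\sigma}\right)^2, \tag{3}$$
with $A_\sigma$ defined in (10).
3. For the law of [1], geometric gains suffice for boundedness. For fixed $\sigma$ and large $\zeta$, the best ratio has order $\zeta$.

The reduction to an analytic function that omits two rays follows [6]. We also use Sarason's interpolation theorem [10], an operator studied by Slepian [11], and standard tools for bounded analytic functions [12]. The new step is an inequality that forces the channels of any such controller to cross over one after another. A logarithmic cost per time scale also occurs in multiscale optimization [13], where the scales are part of the data.

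Section II sets up the problem and Section III gives the controllers. Section IV states the results, Section V evaluates some of the bounds, and Section VI concludes. Proofs are in the appendices.

## II. Error System Development

Replacing $\tau$ by $D\tau$ and $U$ by $DUD$, we take $D=I$. Following [1], let $e_0=0$, $e_1=x_r-x$ and $e_{i+1}=\dot e_i+e_i+e_{i-1}$, where $x_r$ is the reference. Write $\mathbf e=(e_1,\dots,e_n)$. Then

$$\dot e_n=d-g\tau, \tag{4}$$

where $d$ is $x_r^{(n)}-h(X)$ plus a linear function of $\mathbf e$. If $h$ is globally Lipschitz and $x_r,\dots,x_r^{(n)}$ are bounded, then

$$\|d\|\le a\|\mathbf e\|+d_0 \tag{5}$$

for constants $a>0$ and $d_0\ge0$. The *test plant* has $x_r=0$ and the linear $h$ for which $d=ae_n$. For $n=1$ it is $\dot x=ax+g\tau$.

A *controller* is a real, proper, finite-dimensional LTI system from $\mathbf e$ to $\tau$. It is either continuous, or digital with sampling period $\delta$ and a zero-order hold. It is *admissible* if, for every $g\in\mathcal G$, its loop with the test plant has no eigenvalue in $\mathbb H=\{\operatorname{Re}s>0\}$ (in $|z|>1$ for a digital controller).

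Take the test plant with $g=I$, add a signal $v$ to the plant input, and write $\tau=-Tv$. Thus $T$ is the nominal complementary sensitivity, and it is strictly proper. The *speed* $\Omega$ of a continuous controller is its bandwidth,

$$\Omega=\sup\{\omega\ge0:\|T(\mathrm i\omega)\|\ge1/\sqrt2\}.$$

The speed of a digital controller is $\Omega=1/\delta$.

In the digital case we regard $T$ as a function of $s=(z-1)/(z+1)$. In both cases, an admissible controller has $T$ holomorphic on $\mathbb H$ and

$$\det\big(I+(g-I)T(s)\big)\ne0\qquad(s\in\mathbb H,\ g\in\mathcal G), \tag{6}$$

because this determinant is the ratio of the closed-loop characteristic polynomials for $g$ and for $I$. There are also $0<s_0<s_1$ with

$$T(s_0)=I,\qquad\|T(s_1)\|\le1/2. \tag{7}$$

Indeed, in continuous time the map from $v$ to $e_n$ is $-(I-T)/(s-a)$ and has no pole at $a$. So we take $s_0=a$ and $s_1$ large. In discrete time the same argument gives $s_0=\tanh(a\delta/2)$ and $s_1=1$, with $T(s_1)=0$.

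**Remark 1.** Admissibility remains necessary for all solutions to be bounded when a bounded nonlinear term, such as a signum, is added to the controller equations. An unstable modal coordinate that starts large enough outgrows any bounded input. Speed then refers to the linear part.

**Remark 2.** If $\sigma=0$ or $\zeta=0$, the eigenvalues of $g$ are real and at least $1-\sigma$. Then $\tau=ke_n$ with $k>a/(1-\sigma)$ stabilizes the test plant for every $m$. The growth proved below comes from the two uncertainties together.

## III. Controller Formulation

### A. The law of [1]

With positive diagonal matrices $K=\operatorname{diag}(k_i)$, $\alpha$ and $C$, this law is

$$\dot\tau=K(\dot e_n+\alpha e_n)+C\operatorname{Sgn}(e_n),\qquad\tau(t_0)=0. \tag{8}$$

With the bound $\zeta$ on the entries of $U$, inequalities (43), (47) and (72) of [1] require $k_i>\zeta^2k_{i+1}^2/2$. Hence they require

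$$\zeta^2k_1/2>(\zeta^2k_m/2)^{2^{m-1}}. \tag{9}$$

### B. A law with the optimal growth rate

Let $\mathcal D=\mathbb C\setminus\{x\in\mathbb R:|x|\ge1/\sigma\}$. The function

$$\phi(y)=\frac{2y}{\sigma(1+y^2)}$$

maps the unit disc conformally onto $\mathcal D$. It has $\phi(0)=0$ and $\phi(b)=1$, where $b=(1-\sqrt{1-\sigma^2})/\sigma$. We write $\tilde y=(b-y)/(1-by)$ for the involution of the disc that exchanges $0$ and $b$.

Let $\lambda(A)$ be the squared norm of the integral operator on $L^2(0,A)$ with kernel $J_0(2\sqrt{tt'})$, where $J_0$ is the Bessel function. Up to a change of variable, this is the finite Hankel transform of [11]. Hardy spaces below are those of $\mathbb H$.

**Lemma 1.** *The function $\lambda$ is continuous and increases strictly from $0$ to $1$. For $A,\eta>0$, there is $F\in H^\infty$ with*

$$\|F\|_\infty\le\eta,\qquad F\in e^{-As}H^\infty,\qquad F-b\in e^{-A/s}H^\infty$$

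*if and only if $b^2\le\eta^2(1-\lambda(A))$.*

*Proof.* See Appendix A.

We can therefore define $A_\sigma$ by

$$\lambda(A_\sigma)=1-b^2. \tag{10}$$

**Lemma 2.** *Fix $0<A<A_\sigma$. There are a compact set $\mathcal E\subset\mathcal D$ and constants $\gamma,\kappa,\zeta_1>1$, depending only on $\sigma$ and $A$, with the following property. Let $m\ge2$, $\zeta\ge\zeta_1$, and*

$$\Theta=\zeta\ln\zeta,\qquad\Lambda_A=\Big(\frac{2\ln\Theta}{\pi A}\Big)^2,\qquad 0<1-\rho\le\kappa^{-2}\Lambda_A^{1-m}.$$

*Then there are real polynomials $p_1,\dots,p_m$ with $p_i(0)=0$ and $p_i(\rho)=1$ such that, for $|w|\le1$,*

$$p_i(w)\in\mathcal E,\qquad|p_j(w)(1-p_i(w))|\le\gamma\Theta^{i-j}\quad(i<j). \tag{11}$$

*Proof.* See Appendix B.

Write $p_i=wq_i$ and $1-p_i=(1-w/\rho)r_i$, so that $r_i(0)=1$. The control law is

$$\tau_i=k_0\,\frac{q_i(w)}{r_i(w)}\,e_{n,i},\qquad i=1,\dots,m. \tag{12}$$

It has two versions.

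- **Continuous.** Take $1-\rho=\kappa^{-2}\Lambda_A^{1-m}$, $w=\rho\nu/(s+\nu)$ and $k_0=\rho\nu$. Here $\nu=4Ma/(1-\rho)$, with $M$ from Lemma 4(b) below.
- **Digital.** Take $a\delta=\kappa^{-2}\Lambda_A^{1-m}$, $\rho=e^{-a\delta}$, $w=z^{-1}$ and $k_0=a/(e^{a\delta}-1)$.

## IV. Stability Analysis

We first show that admissibility orders the channels, which gives the exponential lower bound. We then show that a similar ordering is sufficient for stability, and deduce the sharp results. Throughout, $m\ge2$, $n\ge1$ and $a>0$ are arbitrary.

For an integer $1\le\ell\le m$ and $1\le i\le\lfloor m/\ell\rfloor$, let $v_i$ be the normalized indicator vector of the $i$-th block of $\ell$ consecutive coordinates. Put $f_i=v_i^TTv_i$.

**Lemma 3.** *For an admissible controller, $f_i$ maps $\mathbb H$ into $\mathcal D$, and $|f_i'(x)|\le1/(\sigma x)$ for $x>0$. If $\ell\zeta\ge1$, then*

$$|f_{i+1}(s)(1-f_i(s))|\le\frac{10}{\sigma\ell\zeta\cos^2(\arg s)}\qquad(s\in\mathbb H). \tag{13}$$

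*If $f_1(\omega)\ge3/4$ at some $\omega\in[s_0,s_1)$, then $\Omega\ge ca\,\omega/s_0$, where $c>0$ depends only on $\sigma$.*

**Theorem 1 (Exponential lower bound).** *Let $0<\sigma<1$, $\zeta>0$ and $\ell=\lceil120/(\sigma\zeta)\rceil$. Every admissible controller satisfies*

$$\Omega\ge c\,a\exp\Big(\frac\sigma8\Big\lfloor\frac m\ell\Big\rfloor\Big),$$

*where $c>0$ depends only on $\sigma$.*

*Proof of Lemma 3 and Theorem 1.* See Appendix C.

**Remark 3.** The proof uses only gains with $\operatorname{rank}(g-I)\le2$ and $\|g\|,\|g^{-1}\|\le2(1+\ell\zeta)/(1-\sigma)$. This bound does not depend on $m$, so the growth is not caused by ill-conditioning.

**Lemma 4.** *Let $P=\operatorname{diag}(t_i)$ be complex, with $|t_j(1-t_i)|\le\gamma\Theta^{i-j}$ for $i<j$. In each of the following cases,*

$$Y=(I-P)\big(I+(g-I)P\big)^{-1}$$

*exists and satisfies $\|Y\|\le M$ for all $g\in\mathcal G$.*

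*(a) $|t_i|\le2/(1+\sigma)$, $\gamma=6$ and $\Theta=1+26\zeta/(1-\sigma)$. Here $M=13/(1-\sigma)$.*

*(b) The $t_i$ lie in a compact set $\mathcal E\subset\mathcal D$, $\Theta=\zeta\ln\zeta$, and $\zeta$ is large. Here $M$ and the threshold on $\zeta$ depend only on $\sigma$, $\mathcal E$ and $\gamma$.*

**Lemma 5.** *Suppose a continuous controller makes (4), viewed as a linear system with input $d$, exponentially stable, with $H^\infty$ gain at most $1/(4a)$ from $d$ to $e_n$. Then all solutions are bounded for every drift satisfying (5). This remains true when a bounded term is added to the controller equations.*

*Proof of Lemmas 4 and 5.* See Appendix D.

**Theorem 2 (Exact growth rate).** *Fix $\sigma,\varepsilon\in(0,1)$, and let $\Lambda$ be given by (3). There are positive $\zeta_0,c_1,c_2$, depending only on $\sigma$ and $\varepsilon$, such that the following hold for $\zeta\ge\zeta_0$.*

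*(a) Every admissible controller has $\Omega\ge c_1a\,((1-\varepsilon)\Lambda)^{m-1}$.*

*(b) For a suitable $A<A_\sigma$, both versions of (12) are admissible and have $\Omega\le c_2a\,((1+\varepsilon)\Lambda)^{m-1}$. For all $g\in\mathcal G$, the continuous version keeps all solutions bounded under (5), and the digital version exponentially stabilizes the test plant.*

*Proof.* See Appendix E.

**Theorem 3 (Gains for the law of [1]).**

*(a) Let $\sigma\zeta>1$. If (8) keeps all solutions of the test plant bounded for all $g\in\mathcal G$, then $k_i\ge(\sigma\zeta-1)k_{i+1}$ for $i<m$, and*

$$\Omega\ge k_1\ge a(\sigma\zeta-1)^{m-1}.$$

*(b) Let $\zeta>0$, $\alpha=\alpha_0I$, and*

$$k_i=k_m\Big(1+\frac{26\zeta}{1-\sigma}\Big)^{m-i},\qquad k_m\ge\frac{104(a+\alpha_0)}{(1-\sigma)^2}.$$

*Then, for every $C$, (8) keeps all solutions bounded for all $g\in\mathcal G$ and all drifts satisfying (5), and $\Omega\le4k_1$.*

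*Proof.* See Appendix F.

For fixed $\sigma$ and $\zeta\le1$, Theorem 3(b) shows that the exponent of order $m\zeta$ in Theorem 1 is the right one for continuous controllers.

## V. Numerical Results

The following figures are evaluations of the bounds, not simulations. Take $\sigma=4/5$, $\zeta=10$ and $m=6$, and recall that [1] takes $k_m>1$.

| Statement about the law (8) | Ratio $k_1/k_m$ |
|---|---|
| Required by the analysis of [1], through (9) | more than $4\times10^{52}$ |
| Sufficient, by Theorem 3(b) | $1301^5\approx3.7\times10^{15}$ |
| Necessary, by Theorem 3(a) | $7^5=16807$ |

The constants in Theorems 1 and 3 have not been optimized. Theorem 2 is asymptotic, and its proof gives no numerical value for $\zeta_0$.

## VI. Conclusion

For constant input gains, the doubly exponential gains of [1] can be reduced to geometric ones without losing boundedness. Higher-order compensation lowers the bandwidth factor per input from order $\zeta$ to $(1+o(1))\Lambda$ as $\zeta\to\infty$, and no LTI controller does better. The lower bounds do not cover adaptive, switching or time-varying controllers.

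## References

[1] B. Bidikli, E. Tatlicioglu, E. Zergeroglu and A. Bayrak, "An asymptotically stable continuous robust controller for a class of uncertain MIMO nonlinear systems," arXiv:1301.5483, 2013.

[2] A. S. Morse, "A gain matrix decomposition and some of its applications," *Systems & Control Letters*, vol. 21, 1993.

[3] R. R. Costa, L. Hsu, A. K. Imai and P. Kokotović, "Lyapunov-based adaptive control of MIMO systems," *Automatica*, vol. 39, 2003.

[4] J. Chen, A. Behal and D. M. Dawson, "Robust feedback control for a class of uncertain MIMO nonlinear systems," *IEEE Trans. Autom. Control*, vol. 53, 2008.

[5] M. E. Fisher and A. T. Fuller, "On the stabilization of matrices and the convergence of linear iterative processes," *Proc. Cambridge Philos. Soc.*, vol. 54, 1958.

[6] P. P. Khargonekar and A. Tannenbaum, "Non-Euclidean metrics and the robust stabilization of systems with parameter uncertainty," *IEEE Trans. Autom. Control*, vol. 30, 1985.

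[7] A. Tsiamis, I. Ziemann, M. Morari, N. Matni and G. J. Pappas, "Learning to control linear systems can be hard," arXiv:2205.14035, 2022.

[8] Z. Liu, "Computational complexity of static output feedback stabilization," arXiv:2610.00390, 2026.

[9] C. Zhao, "Exact PID and PI gain regions for uncertain non-affine MIMO systems," arXiv:2609.11130, 2026.

[10] D. Sarason, "Generalized interpolation in $H^\infty$," *Trans. Amer. Math. Soc.*, vol. 127, 1967.

[11] D. Slepian, "Prolate spheroidal wave functions, Fourier analysis and uncertainty IV," *Bell Syst. Tech. J.*, vol. 43, 1964.

[12] J. B. Garnett, *Bounded Analytic Functions*, Academic Press, 1981.

[13] J. Kelner, A. Marsden, V. Sharan, A. Sidford, G. Valiant and H. Yuan, "Big-step-little-step: Efficient gradient methods for objectives with multiple scales," *Proc. COLT*, 2022.

## Appendix A: Proof of Lemma 1

Let $\mathcal K_1=H^2\ominus e^{-As}H^2$ and $\mathcal K_2=H^2\ominus e^{-A/s}H^2$, and let $\Pi$ be the orthogonal projection onto $\mathcal K_1$. The unitary map $\mathcal U\varphi(s)=s^{-1}\varphi(1/s)$ exchanges these two spaces.

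The Laplace transform identifies $H^2$ with $L^2(0,\infty)$ and $\mathcal K_1$ with $L^2(0,A)$. Since

$$\int_0^\infty e^{-st}J_0(2\sqrt{tt'})\,dt=s^{-1}e^{-t'/s},$$

the map $\mathcal U$ has kernel $J_0(2\sqrt{tt'})$. Therefore

$$\lambda(A)=\|\Pi\mathcal U\Pi\|^2=\sup\{\|\Pi y\|^2:y\in\mathcal K_2,\ \|y\|=1\}.$$

The kernel is bounded, so $\lambda$ is continuous and tends to $0$ as $A\to0$. It tends to $1$ as $A\to\infty$ because $\mathcal U$ is unitary. It is clearly nondecreasing. If $\lambda(A)=\lambda(A')$ with $A<A'$, a unit vector $\varphi\in L^2(0,A)$ attaining the norm would have $\mathcal U\varphi=0$ on $(A,A')$. This is impossible, since $\mathcal U\varphi$ is entire and nonzero.

Let $M_F$ denote multiplication by $F$ on $H^2$. The two divisibility conditions say exactly that

$$M_F^*(x+y)=by\qquad(x\in\mathcal K_1,\ y\in\mathcal K_2).$$

Taking $x=-\Pi y$ proves necessity.

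Conversely, $\|x+y\|^2\ge(1-\lambda(A))\|y\|^2$. Under the stated inequality, $x+y\mapsto by$ therefore extends to an operator of norm at most $\eta$ on $\overline{\mathcal K_1+\mathcal K_2}$. It commutes with the adjoint multiplication operators, since these preserve each $\mathcal K_j$. Sarason's theorem [10] states that such an operator, on a closed subspace invariant under the adjoint multiplications, is the restriction of some $M_F^*$ with the same norm. This $F$ has the required properties. ∎

## Appendix B: Proof of Lemma 2

Constants in this appendix depend only on $\sigma$ and $A$. By Lemma 1, there is $F$ with $\|F\|_\infty<1$ and

$$F=e^{-As}\varphi_+,\qquad\tilde F=e^{-A/s}\varphi_-.$$

Both exponentials are inner functions, so $\|\varphi_\pm\|_\infty<1$.

**Weights.** Put $L=(2/\pi)\ln\Theta$, so that $\Lambda_A=(L/A)^2$. Set

$$\omega_i=\Lambda_A^{m-i},\qquad R_l=\Lambda_A^{m-l-1/2},\qquad s_0=1/\kappa,\qquad s_1=\kappa\omega_1,$$

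and define

$$G_i^+=\frac{s_1-s}{s_1+s}\prod_{l=0}^{i-1}e^{-L\arctan(s/R_l)},\qquad G_i^-=\frac{s-s_0}{s+s_0}\prod_{l=i}^{m}e^{-L\arctan(R_l/s)}.$$

On $\mathbb H$ we have $\operatorname{Re}\arctan s>0$ and $\arctan s+\arctan(1/s)=\pi/2$. Hence

$$|G_i^\pm|\le1,\qquad|G_j^+G_i^-|\le\Theta^{i-j}\quad(i<j). \tag{14}$$

Fix $i$ and use the variable $z=s/\omega_i\in\mathbb H$. In $G_i^+$, the factor with $l=i-1$ has exponent $-L\arctan(Az/L)$. On $|z|\le2$ the other exponents sum to $O(L^{-2})$, and the rational factor is $1+O(1/\kappa)$. Thus, as $\kappa,\zeta\to\infty$, $G_i^+\to e^{-Az}$ on $|z|\le2$. Likewise $G_i^-\to e^{-A/z}$ on $|z|\ge1/2$. Both limits are uniform in $z$, $i$ and $m$.

**Gluing.** Define $F^+=G_i^+\varphi_+(z)$, and define $F^-$ by $\widetilde{F^-}=G_i^-\varphi_-(z)$. Both are bounded in modulus by a constant $\eta<1$. Both tend uniformly to $F(z)$ on the half annulus $1/2\le|z|\le2$.

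Let $\chi$ be a smooth radial cutoff with values in $[0,1]$, equal to $0$ for $|z|\le1/2$ and to $1$ for $|z|\ge2$. Put

$$\beta=\frac{(F^+-F^-)\,\bar\partial\chi}{G_i^+G_i^-}$$

on the half annulus, and $\beta=0$ elsewhere. The denominator is bounded away from zero there, so $\|\beta\|_\infty\to0$. The Cauchy transform $H=\beta*(\pi z)^{-1}$ satisfies $\bar\partial H=\beta$ and $|H|\le4\|\beta\|_\infty$. Therefore

$$F_i=\chi F^++(1-\chi)F^--G_i^+G_i^-H$$

is holomorphic on $\mathbb H$. Fix $\kappa$ and $\zeta_1$ large. Then

$$|F_i|\le\frac{1+\eta}2,\qquad|F_i|\le c|G_i^+|,\qquad|F_i-b|\le c|G_i^-|.$$

The second bound follows from the formula for $|z|\ge2$, and from the lower bound on $|G_i^+|$ for $|z|\le2$. The third follows in the same way, splitting at $|z|=1/2$. Averaging $F_i(s)$ with $\overline{F_i(\bar s)}$ preserves all three bounds and makes $F_i$ real on the real axis.

Now $f_i=\phi(F_i)$ takes values in a fixed compact subset of $\mathcal D$. It satisfies $|f_i|\le c'|G_i^+|$ and $|1-f_i|\le c'|G_i^-|$. In particular $f_i(s_1)=0$ and $f_i(s_0)=1$, and (14) gives $|f_j(1-f_i)|\le c'^2\Theta^{i-j}$ for $i<j$.

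**Polynomials.** The map $s(w)=s_1(1-w)/(1+w)$ sends the disc onto $\mathbb H$. It sends $0$ to $s_1$ and $\rho_0=(s_1-s_0)/(s_1+s_0)$ to $s_0$. Since $1-\rho\le s_0/s_1<1-\rho_0$, the function $f_i(s(\rho_0w/\rho))$ is holomorphic near the closed disc.

Let $p_i$ be a Taylor polynomial of this function of high degree, divided by its value at $\rho$. Uniform convergence gives (11), with $\mathcal E$ a fixed compact neighbourhood in $\mathcal D$ of the set above and $\gamma=1+2c'^2$. ∎

## Appendix C: Proof of Lemma 3 and Theorem 1

**A scalar estimate.** Let $\psi$ be holomorphic on $\mathbb H$, real on the real axis, and omit the real numbers of modulus at least $1$. Then

$$|\psi(s)|\le1/\cos(\arg s),\qquad|\psi'(x)|\le1/x\quad(x>0). \tag{15}$$

To see this, note that $\operatorname{Im}\operatorname{artanh}\psi$ is harmonic, bounded by $\pi/2$ in modulus, and zero on the real axis. The maximum principle for bounded harmonic functions, applied in each quadrant, bounds its modulus by $|\arg s|$. The first estimate follows from $|\tanh(x+\mathrm iy)|\le1/\cos y$. The second follows by letting $\arg s\to0$.

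For a real unit vector $v$, take $g=I+xvv^T$ with $|x|\le\sigma$ in (6). This shows that $v^TTv$ takes values in $\mathcal D$. So (15) applies to $\sigma v^TTv$, which proves the first two claims of the lemma.

**The ordering inequality.** Put $Z=\ell\zeta\ge1$, $q=1/\cos(\arg s)$, $V=[v_i\ v_{i+1}]$ and $t=V^TTV$. Let $\hat S$ be a symmetric $2\times2$ matrix with $\|\hat S-I\|\le\sigma$, and let $|u|\le Z$. Then

$$g=\big(I+V(\hat S-I)V^T\big)\big(I+uv_iv_{i+1}^T\big)\in\mathcal G.$$

Expanding a $2\times2$ determinant, (6) becomes

$$\det\big(I+(\hat S-I)t\big)+u\big[\hat S_{11}t_{21}+\hat S_{21}(t_{22}-\det t)\big]\ne0. \tag{16}$$

With $\hat S=I$, this shows that (15) applies to $Zt_{21}$, so $|t_{21}|\le q/Z$. For $y_\pm=(1,\pm1)^T/\sqrt2$ we have $|y_\pm^Tty_\pm|\le q/\sigma$. Hence $|t_{12}+t_{21}|\le2q/\sigma$ and $|t_{12}|\le3q/\sigma$.

Next take $\hat S=I+\sigma y_+y_+^T$. The first term of (16) is $1+\sigma y_+^Tty_+$, which never vanishes and has modulus at most $2q$. Apply (15) to $Z$ times the bracket divided by this term. We obtain

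$$\big|(1+\sigma/2)t_{21}+(\sigma/2)(t_{22}-\det t)\big|\le2q^2/Z.$$

Thus $|t_{22}-\det t|\le7q^2/(\sigma Z)$. Since $t_{22}(1-t_{11})=t_{22}-\det t-t_{12}t_{21}$, inequality (13) follows.

**Conversion to speed.** Suppose $f_1(\omega)\ge3/4$. In the continuous case let $F=\phi^{-1}(f_1)$. Since $|f_1|\ge\phi(|F|)$, the boundary values of $|F|$ are at most $\phi^{-1}(1/\sqrt2)$ at frequencies above $\Omega$. They are at most $1$ elsewhere. The two-constants theorem gives

$$\phi^{-1}(3/4)\le F(\omega)\le\big(\phi^{-1}(1/\sqrt2)\big)^{1-\frac2\pi\arctan(\Omega/\omega)}.$$

As $3/4>1/\sqrt2$, this forces $\Omega\ge c\omega=ca\,\omega/s_0$.

In the digital case $f_1(1)=0$, so the derivative bound gives $\omega\le e^{-3\sigma/4}$. Then

$$1+\frac2{a\delta}\ge\coth\frac{a\delta}2=\frac1{s_0}\ge e^{3\sigma/4}\,\frac\omega{s_0}.$$

Since $\omega\ge s_0$, we get $\Omega\ge(3\sigma/8)\,a\,\omega/s_0$. This proves Lemma 3.

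**Proof of Theorem 1.** Let $k=\lfloor m/\ell\rfloor$. If $k\le1$, apply the last claim of Lemma 3 with block length $1$ and $\omega=s_0$.

Otherwise, by (7), choose $\omega_k\in(s_0,s_1)$ with $f_k(\omega_k)=3/4$. Suppose $f_{i+1}(\omega_{i+1})=3/4$. Since $\sigma\ell\zeta\ge120$, (13) gives $f_i(\omega_{i+1})\ge7/8$. So there is $\omega_i\in(\omega_{i+1},s_1)$ with $f_i(\omega_i)=3/4$, and the derivative bound gives $\omega_i/\omega_{i+1}\ge e^{\sigma/8}$. Hence $\omega_1/s_0\ge e^{\sigma(k-1)/8}$, and Lemma 3 completes the proof. ∎

## Appendix D: Proof of Lemmas 4 and 5

**Lemma 4.** Put $N=U-I$, $\Sigma=S-I$ and $W=UP(I+NP)^{-1}$. The inverse exists because $NP$ is nilpotent. Direct multiplication gives

$$I+(g-I)P=(I+\Sigma W)(I+NP),\qquad I-W=(I-P)(I+NP)^{-1}.$$

Therefore $Y=(I-W)(I+\Sigma W)^{-1}$ whenever the last inverse exists, and

$$W-P=(I-P)(I+NP)^{-1}NP.$$

Suppose $|t_i|\le M_0$ for all $i$. The matrix $(I+NP)^{-1}N$ is strictly upper triangular. Summing over increasing paths from $i$ to $j$ bounds its $(i,j)$ entry by $\zeta(1+M_0\zeta)^{j-i-1}$. Summing over superdiagonals gives

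$$\|W-P\|\le\frac{\gamma\zeta}{\Theta-1-M_0\zeta}, \tag{17}$$

provided the denominator is positive.

In case (a), take $M_0=2$. Then (17) is at most $(1-\sigma)/4$, so $\|W\|\le9/4$ and $\|\Sigma W\|\le1-(1-\sigma)/4$. This gives $\|Y\|\le13/(1-\sigma)$.

In case (b), (17) tends to zero as $\zeta\to\infty$. By the product bound, at most one $t_i$ is farther than $\sqrt{\gamma/\Theta}$ from $\{0,1\}$. Rounding all entries but one, we obtain

$$P_0=\Pi+t\,vv^T,\qquad\|W-P_0\|\to0\ \text{ uniformly in }m.$$

Here $t\in\mathcal E$, $v$ is a coordinate vector, and $\Pi$ is a coordinate projection with $\Pi v=0$. It suffices to bound $(I+\Sigma P_0)^{-1}$ uniformly.

The matrix $Q=(I+\Sigma\Pi)^{-1}$ has norm at most $1/(1-\sigma)$. Put $x=v^TQ\Sigma v$. Then

$$1+x=\frac{\det(I+\Sigma(\Pi+vv^T))}{\det(I+\Sigma\Pi)}$$

is a scalar Schur complement of a principal submatrix of $S$. It therefore lies in $[1-\sigma,1+\sigma]$. As $\mathcal E$ is compact in $\mathcal D$, the number $|1+tx|$ is bounded away from zero. The formula

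$$(I+\Sigma P_0)^{-1}=\Big(I-\frac{t\,Q\Sigma vv^T}{1+tx}\Big)Q$$

gives the required bound. ∎

**Lemma 5.** For $n\ge2$, the vector $\xi=(e_1,\dots,e_{n-1})$ satisfies

$$\tfrac12\tfrac{d}{dt}\|\xi\|^2=-\|\xi\|^2+e_{n-1}^Te_n.$$

So the filter from $e_n$ to $\xi$ is stable with gain at most $1$. For every $n$, the gain from $d$ to $\mathbf e$ is then at most $\sqrt2/(4a)<1/(2a)$.

The bounded real lemma gives $\epsilon>0$ and a positive definite quadratic form $V$ in the closed-loop state with

$$\dot V\le-\epsilon V-\|\mathbf e\|^2+\|d\|^2/(4a^2).$$

By (5), the right side is at most $-\epsilon V+d_0^2/(2a^2)$. A bounded added term contributes $O(\sqrt V)$, so $V$ stays bounded. ∎

## Appendix E: Proof of Theorem 2

### The lower bound

Fix $A>A_\sigma$ with $(A_\sigma/A)^2>1-\varepsilon$.

**Step 1: a pointwise estimate.** For $F$ holomorphic on $\mathbb H$ with $|F|\le1$, define the mean that appears in Carleman's formula,

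$$\mathfrak m_F(R)=\frac2\pi\int_{-\pi/2}^{\pi/2}\ln\frac1{|F(Re^{\mathrm i\theta})|}\cos\theta\,d\theta.$$

We claim that

$$\ln\frac1{|F(s)|}\ge\mathfrak m_F(R)\,\frac{R\operatorname{Re}s}{(R+|s|)^2}\qquad(s\in\mathbb H,\ R>0). \tag{18}$$

For one Blaschke factor $F=(s-\xi)/(s+\bar\xi)$, the function $\ln|F|$ is odd under reflection in the imaginary axis. Its first Fourier coefficient on $|s|=R$ gives

$$\mathfrak m_F(R)=\frac{2R\operatorname{Re}\xi}{\max(R,|\xi|)^2}.$$

Also

$$\ln\frac1{|F(s)|}\ge\frac{1-|F(s)|^2}2\ge\frac{2\operatorname{Re}s\operatorname{Re}\xi}{(|s|+|\xi|)^2}.$$

So (18) follows from $R(|s|+|\xi|)\le\max(R,|\xi|)(R+|s|)$. By addition it holds for finite Blaschke products. Every $F$ is a pointwise limit of such products, by Carathéodory's theorem [12], and Fatou's lemma gives (18) in general.

Given $L>0$, let $\mathcal R(F)$ be the set of $R>0$ such that

$$\ln\frac1{|F(s)|}\ge L\,\frac{R\operatorname{Re}s}{(R+|s|)^2}\quad\text{for all }s\in\mathbb H. \tag{19}$$

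This set is closed in $(0,\infty)$. By (18), it contains every $R$ with $\mathfrak m_F(R)\ge L$.

**Step 2: the width of one channel.** For all large $L$ and every such $F$,

$$R\in\mathcal R(F),\quad R'\in\mathcal R(\tilde F),\quad R\ge R'\quad\Longrightarrow\quad R/R'>(L/A)^2. \tag{20}$$

Otherwise there are counterexamples $F_k,R_k,R_k'$ with $L_k\to\infty$. Rescale $s$ so that $R_k'=1/R_k$. Then $1\le R_k\le L_k/A$, and for each $x>0$,

$$\liminf_k\frac{L_kR_k}{(R_k+x)^2}\ge A.$$

By Montel's theorem, a subsequence of $F_k$ converges to some $F$. By (19), $|F|\le|e^{-As}|$ and $|\tilde F|\le|e^{-A/s}|$. Since $F-b=-(1-bF)\tilde F$, Lemma 1 with $\eta=1$ gives $A\le A_\sigma$, a contradiction.

**Step 3: chaining the channels.** Take $\ell=1$ in Lemma 3 and put $F_i=\phi^{-1}(f_i)$. The formula for $\phi$ gives

$$|F_i|\le\sigma|f_i|,\qquad|\tilde F_i|\le2\sigma(1-b)^{-2}|1-f_i|.$$

Taking logarithms in (13) and integrating, we obtain

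$$\mathfrak m_{F_{i+1}}(R)+\mathfrak m_{\tilde F_i}(R)\ge2L\quad(R>0),\qquad L=\frac2\pi\ln\zeta-c_3,$$

where $c_3$ depends only on $\sigma$. Hence $\mathcal R(F_{i+1})$ and $\mathcal R(\tilde F_i)$ cover $(0,\infty)$.

Choose $c_4>0$, depending only on $\sigma$, such that $|\tilde F_i|\le e^{-c_4}$ at a real point implies $f_i\ge3/4$ there. Let $\zeta$ be so large that (20) holds and $L>\max\{A,4c_4,4\ln(1/b)\}$. Evaluating (19) at $s=R$ and using (7) shows that

$$s_0\notin\mathcal R(F_m),\qquad s_1\notin\mathcal R(\tilde F_i)\ \text{ for all }i.$$

Set $R_m=s_0$ and proceed downwards. Suppose $R_{i+1}<s_1$ and $R_{i+1}\notin\mathcal R(F_{i+1})$. The two closed sets $\mathcal R(F_{i+1})$ and $\mathcal R(\tilde F_i)$ cover $[R_{i+1},s_1]$. The first misses the left endpoint and the second misses the right one. By connectedness they share a point $R_i\in(R_{i+1},s_1)$. By (20) with $R=R'$, we have $R_i\notin\mathcal R(F_i)$, so the construction continues.

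For $i\le m-2$, applying (20) to $F_{i+1}$ gives $R_i/R_{i+1}>(L/A)^2$.

At the lower end, (19) for $F_m$ at $s=s_0$ gives

$$R_{m-1}\ge\frac{Ls_0}{4\ln(1/b)}.$$

At the upper end, (19) for $\tilde F_1$ shows that $f_1\ge3/4$ on $[R_1,\omega]$, where $\omega=LR_1/(4c_4)$. In particular $\omega<s_1$. Multiplying the estimates,

$$\frac\omega{s_0}\ge\frac{A^2}{16c_4\ln(1/b)}\Big(\frac LA\Big)^{2(m-1)}.$$

For large $\zeta$ we have $(L/A)^2\ge(1-\varepsilon)\Lambda$, and Lemma 3 gives (a).

### The upper bound

Choose $A<A_\sigma$ with $(A_\sigma/A)^2<1+\varepsilon$. Then $\Lambda_A\le(1+\varepsilon)\Lambda$ for large $\zeta$. Put $P(w)=\operatorname{diag}(p_i(w))$. By Lemmas 2 and 4(b), $I+(g-I)P(w)$ is invertible and $\|Y(w)\|\le M$ for $|w|\le1$.

Both the continuous plant (4) with $d=0$ and the sampled test plant take the form

$$(1-w/\rho)e_n=-k_0^{-1}w\,g\tau.$$

Under (12), the poles of this loop other than $s=-\nu$, or $z=0$, are the zeros of $\det(I+(g-I)P(w))$. They have $|w|>1$ and are therefore stable. The filter from $e_n$ to $e_1,\dots,e_{n-1}$ is also stable. This proves the digital claim, with $\Omega=a\kappa^2\Lambda_A^{m-1}$.

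In continuous time, the transfer matrix from $d$ to $e_n$ is $Y(w)/s$. Since $Y(\rho)=0$, the Schwarz lemma gives, for $\operatorname{Re}s\ge0$,

$$\Big\|\frac{Y(w)}s\Big\|\le\frac M{|s|}\Big|\frac{w-\rho}{1-\rho w}\Big|=\frac{M\rho}{|s+\nu(1-\rho^2)|}\le\frac1{4a}.$$

Lemma 5 gives boundedness, and hence admissibility.

For the test plant with $g=I$, we have $T=(I-aY/s)^{-1}P$. Let $M_0=\max_{t\in\mathcal E}|t|$. Since $P(0)=0$, the Schwarz lemma gives $\|P(w)\|\le M_0|w|$. Thus $\|T(\mathrm i\omega)\|\le\frac43M_0\nu/\omega$, and

$$\Omega\le2M_0\nu=8M_0M\kappa^2a\,\Lambda_A^{m-1}.\qquad∎$$

## Appendix F: Proof of Theorem 3

**(a)** For the test plant, the linear part of the loop in the state $(e_n,\tau)$ has matrix

$$\begin{bmatrix}aI&-g\\K(aI+\alpha)&-Kg\end{bmatrix}.$$

Its lower left block is invertible, so no left eigenvector vanishes on the $e_n$ coordinates. An unstable mode can therefore be started at any size with $\tau(t_0)=0$. By Remark 1, there is no such mode.

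For $g=I$ the channels decouple, and the trace in each channel gives $k_i\ge a$. Next let $g$ equal the identity except in channels $i$ and $i+1$, where it is

$$\begin{bmatrix}1&\sigma\\\sigma&1\end{bmatrix}\begin{bmatrix}1&-\zeta\\0&1\end{bmatrix}.$$

These two channels decouple from the rest. Their trace $2a-k_i-(1-\sigma\zeta)k_{i+1}$ must be nonpositive, which gives the gain ratios.

Finally,

$$T_{11}=\frac{k_1(s+\alpha_1)}{s^2+(k_1-a)s+k_1\alpha_1},\qquad|T_{11}(\mathrm ik_1)|^2=\frac{k_1^2+\alpha_1^2}{(k_1-\alpha_1)^2+(k_1-a)^2}\ge\frac12.$$

So $\Omega\ge k_1$.

**(b)** Let $\beta=(1-\sigma)k_m/2$. For $\operatorname{Re}\mu\ge-\beta$, put $t_i=k_i/(k_i+\mu)$. Then

$$|t_i|\le\frac2{1+\sigma},\qquad t_j(1-t_i)=\frac{k_j}{k_i}\,t_i(1-t_j),$$

so Lemma 4(a) applies. It shows that $\mu I+gK$ is invertible and that $Y=\mu(\mu I+gK)^{-1}$ has norm at most $M$. Using the maximum principle on $|\mu|\le\beta$, we get

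$$\|(\mu I+gK)^{-1}\|\le M/\beta\le1/(4a)\qquad(\operatorname{Re}\mu\ge-\beta).$$

For $\operatorname{Re}s\ge0$, the number $\mu=s^2/(s+\alpha_0)$ has $\operatorname{Re}\mu\ge-\alpha_0\ge-\beta$. Hence the characteristic polynomial $\det(s^2I+(s+\alpha_0)gK)$ is Hurwitz. The transfer matrix from $d$ to $e_n$ is

$$\frac s{s+\alpha_0}(\mu I+gK)^{-1},$$

and its norm is at most $1/(4a)$. The signum term is bounded, so Lemma 5 gives boundedness.

For $\omega\ge4k_1$, each nominal loop gain $k_i(s+\alpha_0)/(s(s-a))$ has modulus below $1/3$ at $s=\mathrm i\omega$. So $\|T(\mathrm i\omega)\|<1/2$ there, and $\Omega\le4k_1$. ∎
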